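# The Computational Resolution Limit of PSF Unmixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of unmixing Gaussian point spread functions (PSFs), whose unknown widths are shared within groups of spikes, is studied. Existing guarantees for the variable projection method presuppose a good initialization. The cost of finding one is shown to undergo a transition when the separation $\Delta$ is of order $1/\sqrt{\log(1/\varepsilon)}$ PSF widths, where $\varepsilon$ is the noise level. Above this scale, the widths are recovered in time linear in the number of samples. Below it, even a coarse estimate is NP-hard to compute under randomized reductions, although the support is known, the amplitudes are positive, and the data determine the widths with a wide margin. Hardness persists under white Gaussian noise, on instances where the projected least squares estimator is accurate. Both sides follow from a maximum principle for heat flows with point sources.

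**Index Terms:** PSF unmixing; variable projection method; super-resolution; NP-hardness; heat equation

## 1. Introduction

In point spread function (PSF) unmixing, one observes a sum of spike trains, each blurred by its own unknown kernel, and seeks the kernels and the amplitudes. In laser-induced breakdown spectroscopy, for instance, the spikes are emission lines at tabulated wavelengths, and the lines of one species are modeled with a common width.

Global guarantees for Gaussians of unequal widths come mostly from the literature on mixtures. They either deteriorate exponentially with the number $k$ of components [1, 2], or require a separation exceeding a large multiple of the widths [3]. For a single known kernel, noise amplification below the Rayleigh length is classical [4], and $k$ identical Gaussians can be learned at separation of order $1/\sqrt{\log k}$ [5]. These arguments remove the kernel in the Fourier domain, which is impossible when the widths differ. Resolution limits such as those of [6] describe what the data determine, regardless of running time.

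Michelena, Ferreira Da Costa and Picheral [7, 8, 9] study PSF unmixing with known support. They bound the radius of the strong basin of attraction of least squares and of the *variable projection method* (VarPro) in terms of coherence. Their guarantees are local, and [9] explicitly leaves initialization aside. Starting from [8], we ask when a neighborhood of the ground truth can be reached efficiently by any algorithm.

Theorem 1 answers this question for Gaussian PSFs, up to a constant factor in the separation. Above the limit, the data determine the width of each line individually. Below it, overlapping lines can exchange their widths, and the groups couple these ambiguities as variables couple the clauses of a Boolean formula.

Section 2 states the model. Section 3 presents the main result and the stability bound behind it. Complete proofs are given in Section 4.

## 2. Problem Formulation

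**Signal and measurement model.** Let $g(\theta,t)=(\sqrt\pi\,\theta)^{-1}e^{-t^2/\theta^2}$, the kernel $u=2$ of [8] with unit mass. Widths lie in $\Theta=[\theta_-,1]$, for a fixed rational $\theta_-\in(0,1)$. The signal is
$$x^\star(t)=\sum_{i=1}^p\sum_{\ell=1}^{M_i}\eta^\star_{i,\ell}\,g(\theta_i^\star,t-t_{i,\ell}).$$
The support $\mathcal T=\{t_{i,\ell}\}$ and its partition into $p$ groups are known. The signal is sampled at $N$ points of an interval $I$, with uniform step $h$, which gives
$$\mathbf x=\mathbf G(\boldsymbol\theta^\star)\boldsymbol\eta^\star+\mathbf w=\mathbf x^\star+\mathbf w .$$
The columns of $\mathbf G(\boldsymbol\theta)$ are the samples of the functions $g(\theta_i,\cdot-t_{i,\ell})$.

**The variable projection method.** The VarPro estimator is a global minimizer over $\Theta^p$ of
$$\mathcal L(\boldsymbol\theta)=\tfrac1{2N}\min_{\boldsymbol\eta}\|\mathbf G(\boldsymbol\theta)\boldsymbol\eta-\mathbf x\|_2^2 .$$
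Under white Gaussian noise it is the maximum likelihood estimator.

## 3. Complexity of the Unmixing Problem

### 3.1. Preliminaries

**Separation and sampling.** A *mixture* is a finite sum of *lines* $\eta\,g(\theta,\cdot-t)$, each with its own real amplitude and its own width. It is *$\Delta$-separated* if its locations are at least $\Delta$ apart. We always take $\Delta\le1$. The mixture is *well sampled* if $h\le c_1\Delta$ and all locations lie in $I$, at distance at least $1/(c_1\Delta)$ from its ends. The constant $c_1=c_1(\theta_-)$ is fixed in Section 4.2.

**Instances.** In an *$(\varepsilon,\Delta)$-instance*, $x^\star$ is $\Delta$-separated and well sampled, $\|\boldsymbol\eta^\star\|_\infty\le1$, and $\|\mathbf w\|_\infty\le\varepsilon$. Moreover, every group is visible, in the sense that $\max_\ell|\eta^\star_{i,\ell}|\ge\varepsilon^{1/4}$. The instance is *$(\delta,\gamma)$-well posed* if, for all $\boldsymbol\theta\in\Theta^p$ and all real $\boldsymbol\eta$,
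$$\|\mathbf G(\boldsymbol\theta)\boldsymbol\eta-\mathbf x\|_\infty\le\varepsilon^\gamma\quad\Longrightarrow\quad\|\boldsymbol\theta-\boldsymbol\theta^\star\|_\infty\le\delta .$$
For small $\gamma$, wrong widths thus leave a residual far above the noise.

**Parameter distance.** Let $x,x'$ be $\Delta$-separated mixtures. Pair a line of $x$ with a line of $x'$ if their locations differ by less than $\Delta/2$. Pair each remaining line with a copy of amplitude zero. The pairing is unique, and different pairs are at least $\Delta/2$ apart. Set
$$d(x,x')=\max_{\text{pairs}}\Big\{|\eta-\eta'|+\min(|\eta|,|\eta'|)\big(|t-t'|+|\theta^2-\theta'^2|\big)\Big\}.$$

### 3.2. Resolution Limit

Write $\Lambda=\log(1/\varepsilon)$ and $\delta_0=(1-\theta_-)/3$.

**Theorem 1 (Computational resolution limit).** *Fix $\delta\in(0,\delta_0)$ and $\gamma\in(0,1)$. There are $c,C,\varepsilon_0>0$, depending only on $\theta_-,\delta,\gamma$, such that the following holds for all rational $\varepsilon\in(0,\varepsilon_0]$ and $\Delta\in(0,1]$.*

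*(i) If $\Delta\ge C/\sqrt\Lambda$, a deterministic algorithm returns $\hat{\boldsymbol\theta}$ with $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^\star\|_\infty\le C\sqrt\varepsilon$ on every $(\varepsilon,\Delta)$-instance, using $Ne^{C\Lambda^2}$ operations.*

*(ii) If $\Delta\le c/\sqrt\Lambda$, then, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^\star\|_\infty\le\delta_0$ with probability $2/3$ on every $(\delta,\gamma)$-well posed $(\varepsilon,\Delta)$-instance with positive amplitudes.*

Here $\varepsilon$ and $\Delta$ are fixed while the numbers of lines and groups grow. The midpoint of $\Theta$ already has error at most $\frac32\delta_0$, so (ii) excludes even a crude initialization. The obstruction does not rely on adversarial noise.

**Corollary 1 (White noise).** *Consider instances with $\varepsilon=1/p$ and $N\le p^2$, except that $\mathbf w$ now has independent $\mathcal N(0,p^{-2})$ entries. Fix $\delta\in(0,\delta_0)$ and let $p\to\infty$.*

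*(i) If $\Delta\ge C/\sqrt{\log p}$, then $\boldsymbol\theta^\star$ is recovered to within $o(1)$, with probability $1-o(1)$, in time $p^{O(\log p)}$.*

*(ii) There is a family of instances with $\Delta\ge c/\sqrt{\log p}$ on which the VarPro estimator has error at most $\delta$ with probability $1-o(1)$. Achieving error $\delta_0$ on this family with probability $2/3$, in polynomial (respectively quasi-polynomial) time, would place NP in randomized polynomial (respectively quasi-polynomial) time.*

Both halves of Theorem 1 use the following bound, which does not depend on the number of lines or on their dynamic range.

**Theorem 2 (Global stability).** *There is an absolute constant $C_0$ such that any two $\Delta$-separated mixtures with widths in $(0,1]$ satisfy*
$$d(x,x')\le e^{C_0/\Delta^2}\,\|x-x'\|_\infty. \tag{1}$$
*If the widths lie in $\Theta$ and both mixtures are well sampled, their sample vectors satisfy*
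$$\|x-x'\|_\infty\le2\|\mathbf x-\mathbf x'\|_\infty. \tag{2}$$

In particular, $\mathbf G(\boldsymbol\theta)$ has full column rank, which is assumed in [8]. The order $\Delta^{-2}$ of the exponent is optimal, as shown in Section 4.4.

## 4. Proofs of the Main Results

A Gaussian line is viewed as the trace of a heat source released at a time that encodes its width. This viewpoint is used for mixtures in [1, 10]. We annihilate the sources with a test function, in the spirit of Prony's method, and show that smallness then propagates backward in time. The use of weak-type bounds for logarithmic derivatives is borrowed from Nazarov's proof of Turán's lemma [11].

### 4.1. Splitting a Heat Flow

In this subsection and in the proof of (1), $C$ denotes an absolute constant. Let $k_s(t)=(4\pi s)^{-1/2}e^{-t^2/4s}$ for $s>0$, and $k_s=0$ for $s\le0$. Then $g(\theta,\cdot)=k_{\theta^2/4}$. The *field* of finitely many *sources* $z_j=(t_j,s_j)$ with real weights $\eta_j$ is
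$$U(t,s)=\sum_j\eta_j\,k_{s-s_j}(t-t_j).$$
The *age* of $z_j$ at time $s$ is $s-s_j$.

The heat polynomials are $H_l(t,s)=\mathbb E(t+\sqrt{2s}\,Z)^l$, with $Z$ standard normal. They satisfy $\partial_sH_l=\partial_t^2H_l$, $H_l(\rho t,\rho^2s)=\rho^lH_l(t,s)$, and
$$k_\sigma^{(l)}(t)=k_\sigma(t)\,H_l\big(-\tfrac t{2\sigma},-\tfrac1{4\sigma}\big). \tag{3}$$
The polynomial $H_l(\cdot,-1)$ is a rescaled Hermite polynomial, so it has $l$ simple real zeros. For even $l$, $H_l(\cdot,1)$ is positive.

**Lemma 1 (Maximum principle).** *Let all source times be less than $b$, and let $S>b$. Let $\phi(t,s)=\sum_{l\le m}c_lk^{(l)}_{S-s}(t)$, with real $c_l$, satisfy $\phi=\phi_t=0$ at every source. Then $W(t,s)=\int_{-\infty}^tU(y,s)\phi(y,s)\,dy$ satisfies*
$$|W(t,s)|\le\|W(\cdot,b)\|_\infty\qquad(t\in\mathbb R,\ s\le b).$$

*Proof.* We may assume that $\phi\not\equiv0$ and that the sources are distinct, with nonzero weights. Write $W=\sum\eta_jW_j$, with one term per source.

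For $s>s_j$, the semigroup property gives $W_j(+\infty,s)=\phi(z_j)=0$. Hence $W_j$ is also the negative of the integral over $(t,\infty)$. The two expressions show that $W_j$ is smooth away from $z_j$, and that it tends to $0$ as $|t|\to\infty$, uniformly in $s\le b$. It is continuous at $z_j$ because $\phi(z_j)=0$, and it vanishes for $s\le s_j$. Since $\phi_s=-\phi_{tt}$, away from the sources we have
$$W_t=U\phi,\qquad W_s=U_t\phi-U\phi_t. \tag{4}$$

If the claim fails, $W$ has a local extremum with nonzero value at a time before $b$. Translate this point to the origin. The entire functions $U(\cdot,0)$ and $\phi(\cdot,0)$ are not identically zero. Let $r$ and $q$ be their orders of vanishing at $0$. Taylor's formula and the equation for $\phi$ give
$$\phi(\rho t,\rho^2s)=\beta\rho^qF(t,s)+O(\rho^{q+1}),\qquad F(t,s)=H_q(t,-s),\quad\beta\ne0,$$
together with the corresponding expansion of $\phi_t$.

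*Case 1: the origin is not a source.* Then likewise $U(\rho t,\rho^2s)=\alpha\rho^rH(t,s)+O(\rho^{r+1})$, with $H=H_r$ and $\alpha\ne0$. Integrating (4) along the curve $\rho\mapsto(\rho t,\rho^2s)$ gives
$$W(\rho t,\rho^2s)-W(0,0)=\frac{\alpha\beta\,\rho^{r+q+1}}{r+q+1}\big(R(t,s)+O(\rho)\big),\qquad R=tHF+2s(H_tF-HF_t).$$
We have $R(t,0)=t^{r+q+1}$, so $R(1,0)>0$. But $R$ also takes a negative value:

- If $r+q$ is even, then $R(-1,0)<0$.
- If $r$ is odd and $q$ is even, take $s=-1$ and let $t$ be the largest zero of $H(\cdot,-1)$. Then $R=-2H_tF<0$.
- If $r$ is even and $q$ is odd, take $s=1$ and let $t$ be the largest zero of $F(\cdot,1)$. Then $R=-2HF_t<0$.

So the origin is not an extremum.

*Case 2: the origin is the source $z_j$.* Then $q\ge2$. By (4), applied to the other sources, the increment of $W-\eta_jW_j$ along the same curves is $O(\rho^{q+1})$. Dominated convergence and (3) give
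$$\rho^{-q}W_j(\rho t,\rho^2)\longrightarrow\beta\int_{-\infty}^tk_1(y)H_q(y,-1)\,dy=-2\beta\,k_1(t)H_{q-1}(t,-1).$$
The limit takes both signs because $q-1\ge1$. Again the origin is not an extremum. ∎

To divide by $\phi$, we need a lower bound on it at a typical time.

**Lemma 2 (Typical times).** *Let $P=\sum_{l\le m}c_lH_l\not\equiv0$ be real, with $m\ge1$, and let $J\subset[-1,0]$ be an interval of length at least $\delta>0$. There is $B=B(\delta)$ with the following property. For every $\tau$ in a subset of $J$ of measure at least $|J|/2$, there is $Q>0$ such that*
$$|P(\zeta,\tau')|\le Q\,e^{Bm+2\sqrt m\,|\zeta|}\qquad(\zeta\in\mathbb C,\ \tau'\in[-1,0]), \tag{5}$$
$$\frac1{2\pi}\int_0^{2\pi}\log|P(\xi+re^{i\alpha},\tau)|\,d\alpha\ge\log Q-Bm-\frac{\xi^2}4-C\log^2r\qquad(\xi\in\mathbb R,\ 0<r\le\tfrac12). \tag{6}$$

*Proof.* Let $v(\xi,\tau)$ be the vector with entries $v_l=m^{-l/2}2^{-l^2}\partial_\xi^lP$, for $0\le l\le m$. It never vanishes. Put $\omega_l=m\,4^{2l-2}$. Since $P_\tau=P_{\xi\xi}$,
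$$\|v_\xi\|^2=4\sum_{l\ge1}\omega_lv_l^2,\qquad\|v_\tau\|^2=\sum_{l\ge2}\omega_l^2v_l^2.$$
The Cauchy–Schwarz inequality gives $\|v_\xi\|^2\le4m\|v\|^2+4\|v\|\|v_\tau\|$. Hence
$$\big|\partial_\xi\log\|v\|\big|\le2\sqrt m+2\big(\|v_\tau\|/\|v\|\big)^{1/2}.$$

Fix $\xi$ and set $f(\tau)=\langle\mathbf Z,v(\xi,\tau)\rangle$, with $\mathbf Z$ a standard Gaussian vector. Rotation invariance and Jensen's inequality give
$$(\|v_\tau\|/\|v\|)^{1/2}=\exp\mathbb E\log|f'/f|^{1/2}\le\mathbb E|f'/f|^{1/2}.$$
Every nonzero polynomial $f$ of degree at most $m$ obeys the classical bound $|\{\tau\in\mathbb R:|f'/f|>y\}|\le Cm/y$ (see [11]). Therefore $\int_J|f'/f|^{1/2}\le C\sqrt{m|J|}$. It follows that the mean of $|\partial_\xi\log\|v\||$ over $\tau\in J$ is at most $B_1\sqrt m$, with $B_1=B_1(\delta)$, for every $\xi$.

Take $A=8\pi B_1$. The mean over $J$ of
$$\int_{\mathbb R}\frac{|\partial_\xi\log\|v\||}{A^2m+\xi^2}\,d\xi$$
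is at most $1/8$. So this integral is at most $1/4$ on at least half of $J$. For such $\tau$, set $Q=\|v(0,\tau)\|$. Then
$$\big|\log\|v(\xi,\tau)\|-\log Q\big|\le(A^2m+\xi^2)/4. \tag{7}$$

In particular, $|P(\cdot,\tau)|\le Qe^{Bm}$ on $[-\sqrt m,\sqrt m]$. Bernstein's growth inequality for polynomials extends this bound to $\mathbb C$, at the cost of a factor $(1+2|\zeta|/\sqrt m)^m\le e^{2\sqrt m|\zeta|}$. The identity $P(\zeta,\tau')=\mathbb E\,P(\zeta+\sqrt{2(\tau'-\tau)}\,Z,\tau)$ then gives (5), after increasing $B$.

Let $M_r$ be the maximum of $|P(\cdot,\tau)|$ on the circle in (6). Cauchy's estimates give
$$\|v(\xi,\tau)\|\le M_r\sum_l2^{-l^2}l!\,r^{-l}\le M_re^{C\log^2r}.$$
For each root $\zeta_0$, the mean of $\log|\zeta-\zeta_0|$ on the circle is $\log\max(r,|\xi-\zeta_0|)$, which is within $\log2$ of its maximum. So the left side of (6) is at least $\log M_r-m\log2$. Now (7) yields (6). ∎

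From now on $K$ is large, $a=K^{-4}$, and $K^{-2}\le V\le1$.

**Lemma 3 (Splitting).** *Let $0<\delta\le1$, $K\ge K_0(\delta)$ and $0\le\lambda\le K$. Let $U$ be the field of $n$ sources, $1\le n\le K$, with weights bounded by $e^{3K}$ and times in $[b-V,b)$. Suppose that*
$$|U(t,b)|\le e^{-\lambda+t^2/(22V)}\qquad(t\in\mathbb R). \tag{8}$$
*Then every subinterval of $[b-V,b]$ of length $\delta V$ contains a time $s$, at distance at least $a$ from all source times, such that*
$$|U(t,s)|\le e^{E-\lambda+t^2/(19V)},\qquad|U^-(t,b)|\le e^{E-\lambda+t^2/(15V)}\qquad(t\in\mathbb R). \tag{9}$$
*Here $U^-$ is the field of the sources prior to $s$, and $E=B(\delta)(n+\log^2K)$.*

*Proof.* We allow the constant in $E$ to grow from line to line. Put $\sigma=b+5V-s$ and $m=2n$. By (3),
$$\phi(t,s):=\sum_{l\le m}c_lV^{l/2}k_\sigma^{(l)}(t)=k_\sigma(t)P(\xi,\tau),\qquad\xi=-\frac{t\sqrt V}{2\sigma},\quad\tau=-\frac V{4\sigma}, \tag{10}$$
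where $P=\sum c_lH_l$. Requiring $\phi=\phi_t=0$ at the sources imposes $2n$ linear conditions on $2n+1$ coefficients. Choose a nonzero solution.

For $s\in[b-V,b]$ we have $5V\le\sigma\le6V$, $|\xi|\le|t|/(10\sqrt V)$, and $\frac1{144V}\le|d\tau/ds|\le\frac1{100V}$. The given subinterval therefore maps to an interval $J$ of length at least $\delta/144$. Times within $a$ of a source time map to a set of measure at most $1/K$. So we can choose $s<b$ outside these times for which Lemma 2 applies. Normalize $\phi$ so that $Q=1$.

Since $\frac1{22}<\frac1{20}$, the bounds (5) and (8) give $\int|U\phi|(t,b)\,dt\le e^{E-\lambda}$. By Lemma 1, $|W(\cdot,s)|\le e^{E-\lambda}$ on $\mathbb R$.

The function $W(\cdot,s)$ is entire. For $|y|\le\sqrt a$ we have $|U(t+iy,s)|\le e^{4K}$, since all sources prior to $s$ have age at least $a$. In the same strip, (5) gives $\int|\phi(t+iy,s)|\,dt\le e^E$. Integrating along horizontal lines, we get $|W|\le e^{E+4K}$ there. The three-lines theorem yields
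$$|W(t+iy,s)|\le\exp\big(E-\lambda+5K|y|/\sqrt a\big).$$
Use this for $|y|\le2K^{-3}$ and apply Cauchy's estimate to $W_t=U\phi$. We obtain $|U\phi|\le e^{E-\lambda}$ for $|y|\le K^{-3}$.

Now average over the circle of radius $K^{-3}$ around a real point $t$. The function $\log|U|$ is subharmonic and $\log|k_\sigma|$ is harmonic. The circle corresponds to a radius $r\in[K^{-4},\frac12]$ in (6). Therefore
$$\log|U(t,s)|\le E-\lambda+\frac{t^2}{20V}+\frac{t^2}{400V}\le E-\lambda+\frac{t^2}{19V}.$$
Finally, $U^-(\cdot,b)=k_{b-s}*U(\cdot,s)$, and $k_\rho*e^{t^2/(19V)}\le2e^{t^2/(15V)}$ for $0<\rho\le V$. ∎

**Lemma 4 (Distant sources).** *Consider sources with weights bounded by $e^{3K}$ and ages in $[a,V]$ at time $b$. Suppose that every unit interval contains at most $K$ of the $t_j$, and that all $|t_j|>20\sqrt{KV}$. Then their field at time $b$ is bounded by $e^{-K+t^2/(22V)}$.*

*Proof.* We have $(t-t_j)^2/4+t^2/22\ge t_j^2/26$. So the field is bounded by $e^{3K}K^2e^{t^2/(22V)}\sum_je^{-t_j^2/(26V)}$. The sum is at most $e^{-7K}\sum_je^{-t_j^2/52}\le CKe^{-7K}$. ∎

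### 4.2. Proof of Theorem 2

Set $K=C_0/\Delta^2$, with $C_0$ large. By homogeneity, it suffices to derive a contradiction from $d(x,x')=1$ and $\|x-x'\|_\infty\le e^{-K}$.

**Sources.** Represent a line at $t$ of width $\theta$ by a source at $(t,\frac12-\theta^2/4)$. Its weight is the amplitude, with the sign reversed for lines of $x'$. Then $U(\cdot,1)=k_{1/2}*(x-x')$ is bounded by $e^{-K}$.

Write the weights in a pair as $\eta$ at $z$ and $-\eta'$ at $z'$, where $|\eta'|\le|\eta|$. Set $|z-z'|=|t-t'|+4|s-s'|$. The *strength* $|\eta-\eta'|+|\eta'||z-z'|$ of every pair is at most $1$.

We first bound the weights. If $\kappa=|\eta'|e^{-2K}>1$, replace $\eta'$ by $\eta'/\kappa$ and $z'$ by $z+\kappa(z'-z)$, keeping $\eta-\eta'$ fixed. This preserves the strength, the product $\eta'(z'-z)$, and the inequality $|\eta'|\le|\eta|$. The new $z'$ is within $e^{-2K}$ of $z$. By Taylor's formula and Gaussian decay, all these changes together alter $U(\cdot,1)$ by at most $Ce^{-2K}/\Delta\le e^{-K}$.

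Now all weights are bounded by $e^{3K}$, and different pairs are at least $\Delta/3$ apart. Fix a pair of strength $1$, and translate so that its source $z$ lies at $t=0$. Its weight satisfies $|\eta|\ge1/4$.

**Bisection in time.** Say that $\mathcal H(V,\lambda)$ holds if, for some time $b$, some subset of the sources contains $z$, has all ages in $[a,V]$ at time $b$, and has a field satisfying (8). We have just shown $\mathcal H(1,K-1)$.

Assume $\mathcal H(V,\lambda)$ with $K/2\le\lambda\le K$, and put $D=20\sqrt{KV}$. By Lemma 4, we may discard the sources with $|t_j|>D$ at the cost of lowering $\lambda$ by $1$. If $D\ge\Delta/3$, the number of remaining sources is
$$n\le CD/\Delta\le CK\sqrt{V/C_0}\le K.$$
Apply Lemma 3 to the middle third of $[b-V,b]$.

- If $z$ is prior to $s$, keep the earlier sources and replace $b$ by $s$.
- Otherwise keep the later sources, whose field at time $b$ is $U-U^-$.

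In both cases the ages lie in $[a,2V/3]$. Since $22\cdot\frac23\le15$, the bounds (9) give
$$\mathcal H\Big(\tfrac23V,\ \lambda-CK\sqrt{V/C_0}-C\log^2K\Big).$$

Repeat until $D<\Delta/3$. A step is taken only when $V\ge C_0/(3600K^2)$, so $V\ge K^{-2}$ throughout and there are $O(\log K)$ steps. The losses in $\lambda$ sum to at most $CK/\sqrt{C_0}+C\log^3K$, which is below $K/4$ for large $C_0$. After a last use of Lemma 4, only $z$ and possibly $z'$ remain, and (8) holds with $\lambda=K/2$.

**The last pair.** If $z$ is alone, then $|U(0,b)|\ge\frac14(4\pi)^{-1/2}$, which contradicts (8).

Otherwise, write $X\approx0$ for $|X|\le K^Ce^{-K/2}$. Let $(\sigma,0,\tau)$ and $(\sigma',\xi',\tau')$ be the values of $(\sigma,\xi,\tau)$ in (10) at $z$ and $z'$. Put $A=\eta k_\sigma(0)$ and $A'=\eta'k_{\sigma'}(t')$. Integrating $U(\cdot,b)$ against $V^{l/2}k_{5V}^{(l)}$, for $l=0,1,2$, gives
$$A-A'\approx0,\qquad A'\xi'\approx0,\qquad2A\tau-A'(\xi'^2+2\tau')\approx0 .$$
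As $|\xi'|\le K$, it follows that $A\xi'\approx0$ and $A(\tau-\tau')\approx0$. We have $k_\sigma(0)\ge(24\pi)^{-1/2}$ and $|z-z'|\le C(|\xi'|+|\tau-\tau'|)$. Hence $|\eta||z-z'|\approx0$. Since $|k_{\sigma'}(t')-k_\sigma(0)|\le K^C|z-z'|$, also
$$(\eta-\eta')k_\sigma(0)=A-A'+\eta'\big(k_{\sigma'}(t')-k_\sigma(0)\big)\approx0 .$$
So the strength of the pair is at most $K^Ce^{-K/2}<1$. This contradiction proves (1).

**Sampling.** From here on, constants may depend on $\theta_-$. Let $f=x-x'$, and let $\varrho(t)$ be the distance from $t$ to the nearest line of either mixture. The mean value theorem, applied to each pair, and (1) give
$$|f(t+iy)|\le\frac C\Delta\,d(x,x')\,e^{Cy^2-\varrho(t)^2/C}\le\|f\|_\infty\,e^{C/\Delta^2+Cy^2-\varrho(t)^2/C}.$$
Thus $|f|$ attains its maximum on $\mathbb R$ within $C/\Delta$ of a line. The three-lines theorem on $0\le\pm y\le1/\Delta$ gives $|f|\le C\|f\|_\infty$ for $|y|\le\Delta$. Hence $\|f'\|_\infty\le C\|f\|_\infty/\Delta$. For small $c_1$, the sample nearest to the maximum has modulus at least $\|f\|_\infty/2$. This proves (2). ∎

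### 4.3. Proof of Theorem 1(i)

Assume $\Delta^2\Lambda\ge4C_0$. The algorithm fits a separate width to every line, and uses $\mathcal T$ and the groups only at the end.

Choose a mesh $\nu$, of the order of a small multiple of $\varepsilon\Delta$, such that $\Delta/\nu$ is an integer. A *candidate* is a well sampled, $\Delta$-separated mixture whose amplitudes (in $[-1,1]$), widths (in $\Theta$) and locations lie on grids of mesh $\nu$. Each grid starts at the left end of the allowed range. Rounding down the parameters of $x^\star$ preserves separation, and gives a candidate within $C\nu/\Delta\le\varepsilon$ of $x^\star$.

Any sample of a candidate can be computed to accuracy $\varepsilon$ from the lines within distance $C\sqrt\Lambda$ of it. Accept a candidate if all its computed samples are within $3\varepsilon$ of $\mathbf x$. The rounded ground truth is accepted.

Cut $I$ into half-open cells of length $\Delta$. A cell holds at most one line, so it has at most $(C/\nu)^3\le e^{C\Lambda}$ states. Each separation or acceptance constraint involves at most $C\sqrt\Lambda/\Delta\le C\Lambda$ consecutive cells. Dynamic programming over the states of $C\Lambda$ consecutive cells therefore finds an accepted candidate $\hat x$ in $Ne^{C\Lambda^2}$ operations.

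The samples of $\hat x$ are within $5\varepsilon$ of $\mathbf x^\star$. By Theorem 2,
$$d(\hat x,x^\star)\le10\,e^{C_0/\Delta^2}\varepsilon\le10\,\varepsilon^{3/4}. \tag{11}$$
Among the lines of $\hat x$ paired with group $i$, take one of largest absolute amplitude, and let $\hat\theta_i$ be its width. Both amplitudes in that pair are at least $\varepsilon^{1/4}/2$ in absolute value. Then (11) gives $|\hat\theta_i-\theta_i^\star|\le C\sqrt\varepsilon$. ∎

### 4.4. Proof of Theorem 1(ii)

Valiant and Vazirani [12] give a randomized polynomial-time reduction from satisfiability to formulas with a unique solution, and the standard conversion to 3-CNF preserves uniqueness. Hence $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula. We encode such a formula by not-all-equal constraints on the widths.

**Parameters.** Let $\delta'=\delta\theta_-/2$, and let $B\ge1$ be the constant of Lemma 3 for $\delta'$. Set $\kappa=\gamma/(12B)$ and $n=\lceil\kappa\Lambda\rceil$. Choose a rational $\Delta_1\in[c/\sqrt\Lambda,2c/\sqrt\Lambda]$, so that $\Delta_1\ge\Delta$, and put $K=C_0/\Delta_1^2$. We take $c$ small, and then $\varepsilon_0$ small. In particular, $3\le n\le\Lambda/2$ and $3\Lambda\le K\le C_0\Lambda/c^2$.

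**Interleaved combs.** We use a classical moment-matching construction in the style of Prouhet. Write
$$\Big(\frac{1+\zeta+\zeta^2+\zeta^3}4\Big)^n=\sum_{j=0}^{3n}q_j\zeta^j.$$
For $r=0,1,2,3$, let $\mu_r$ put mass $4q_j$ at $(j-\frac{3n}2)\Delta_1$ for each $j\equiv r\pmod4$. Each $\mu_r$ has at most $n$ atoms.

The polynomial vanishes to order $n$ at $i$, $-1$ and $-i$. Hence the four measures share their moments of order less than $n$. In particular, they are centered probability measures of variance $\frac54n\Delta_1^2\le1$. Since $\|\partial_t^ng(\theta,\cdot)\|_\infty\le C^nn^{n/2}$, Taylor's formula gives
$$\|(\mu_r-\mu_0)*g(\theta,\cdot)\|_\infty\le(C\Delta_1\sqrt n)^n\le(Cc)^{\kappa\Lambda}\le\varepsilon^3\qquad(\theta\in\Theta). \tag{12}$$

**The instance.** Create a reference group $0$ and one group for each literal. Place *sites* at consecutive multiples of $\lceil K\rceil$.

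The first site carries one line of group $0$, and has *target* $g(1,\cdot)$. Every other site carries a quadruple of groups:

- $(v,v,\bar v,\bar v)$ for each variable $v$;
- $(\ell_1,\ell_2,\ell_3,0)$ for each clause $\ell_1\vee\ell_2\vee\ell_3$.

At such a site, entry $r$ of the quadruple receives lines at the atoms of $\mu_r$, and the target is $\mu_0*\big(g(\theta_-,\cdot)+g(1,\cdot)\big)$. Lines and targets are translated to their site. The combs have length $O(\sqrt K)$, so the support is $\Delta_1$-separated.

Let $y$ be the sum of the targets. Choose a sampling grid that meets the requirements at separation $\Delta$, and hence at $\Delta_1$. The data $\mathbf x$ are the samples of $y$, computed to accuracy $\varepsilon^2$. The instance is built in polynomial time.

**Solutions fit the data.** Encode an assignment by giving width $\theta_-$ to true literals, and width $1$ to false literals and to group $0$. If the assignment satisfies the formula, every quadruple contains both widths. Give entry $r$ the amplitudes of $\mu_r$, divided by the number of entries having the same width. Give amplitude $1$ to the line at the first site. By (12) and Gaussian decay between sites, the resulting signal satisfies
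$$\|x^\star-y\|_\infty\le2\varepsilon^3+Ce^{-K^2/16}\le\varepsilon^2. \tag{13}$$
Its amplitudes lie in $(0,1]$, and every group has one of size at least $1/(2n)\ge\varepsilon^{1/4}$. So $\mathbf x$ is an $(\varepsilon,\Delta)$-instance with ground truth $x^\star$.

**Only solutions fit the data.** Let the formula be satisfiable, with $x^\star$ as above. Let $\boldsymbol\theta\in\Theta^p$ and $\boldsymbol\eta$ satisfy
$$\|\mathbf G(\boldsymbol\theta)\boldsymbol\eta-\mathbf x^\star\|_\infty\le2\varepsilon^\gamma, \tag{14}$$
and let $x$ be the corresponding signal. By (2) and (13), $\|x-x^\star\|_\infty\le4\varepsilon^\gamma$ and $\|x-y\|_\infty\le5\varepsilon^\gamma$. By (1), applied at separation $\Delta_1$, we have $\|\boldsymbol\eta\|_\infty\le1+e^K$.

We claim that *each width $\vartheta$ in the target of a site is within $\delta$ of the width of some group at that site.*

Suppose not, and move the site to the origin. Represent the lines of $x-y$ by sources as in Section 4.2. Let $U$ be the field of the sources at this site, of which there are at most $6n\le K$. Lemma 4, with $b=V=1$, bounds the contribution of the other sites. Hence
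$$|U(t,1)|\le6\varepsilon^\gamma e^{t^2/22}.$$
The target lines of width $\vartheta$ have source time $s_\vartheta=\frac12-\vartheta^2/4$. All other source times at the site differ from $s_\vartheta$ by at least $\delta'$. Apply Lemma 3 to $[s_\vartheta-\delta',s_\vartheta]$ and to $[s_\vartheta,s_\vartheta+\delta']$. The two resulting fields $U^-$ differ exactly by the field of these target lines. Evaluating (9) at $t=0$ gives
$$(\mu*k_{1-s_\vartheta})(0)\le12\,\varepsilon^\gamma e^{B(6n+\log^2K)}\le\varepsilon^{\gamma/2}e^{O(\log^2\Lambda)}.$$
Here $\mu=\mu_0$, except at the first site, where $\mu$ is the unit mass at $0$. The right side tends to $0$ with $\varepsilon$. The left side is bounded below by an absolute constant, since $\mu$ is a centered probability measure of variance at most $1$. This proves the claim.

The first site now forces $\theta_0$ to be within $\delta$ of $1$. Each variable site forces one of $\theta_v,\theta_{\bar v}$ to be within $\delta$ of $\theta_-$, and the other to be within $\delta$ of $1$. Each clause site forces one of its literals to have width within $\delta$ of $\theta_-$. Thus (14) implies that $\boldsymbol\theta$ is within $\delta$ of the encoding of a satisfying assignment.

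If that assignment is unique, the instance is $(\delta,\gamma)$-well posed, since a residual of at most $\varepsilon^\gamma$ implies (14). Rounding any estimate with error at most $\delta_0$ recovers the assignment. ∎

The construction also shows that (1) is optimal. At a single variable site, the two assignments give signals within $4\varepsilon^3$ of each other, at parameter distance at least $(1-\theta_-^2)/(2n)$. Here $\log(1/\varepsilon)$ and $n$ are both of order $\Delta_1^{-2}$.

### 4.5. Proof of Corollary 1

For (i), $\|\mathbf w\|_\infty\le\varepsilon':=\lceil\log p\rceil/p$ with probability $1-o(1)$. Run the algorithm of Section 4.3 at level $\varepsilon'$. By (11), the error on the widths is $O(p^{1/4}\varepsilon'^{3/4})=o(1)$.

For (ii), pad a uniquely satisfiable formula with variables fixed by clauses $v\vee v\vee v$, until $p$ is large and exceeds the number of clauses. Apply Section 4.4 with $\varepsilon=1/p$, $\gamma=1/4$ and $\Delta=\Delta_1$. The construction takes polynomial time, and $N=O(p\log^{3/2}p)$.

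Let $\mathbf y$ be the vector of samples of $y$. By (13), $\|\mathbf y-\mathbf x^\star\|_2\le p^{-2}\sqrt N=o(1/p)$. So the laws of $\mathbf y+\mathbf w$ and $\mathbf x^\star+\mathbf w$ are at total variation distance $o(1)$. The former can be simulated, to any required precision, from the formula alone. An efficient estimator with error $\delta_0$ would therefore find the satisfying assignment with probability $2/3-o(1)$, and [12] applies.

On the other hand, the VarPro fit to $\mathbf x^\star+\mathbf w$ has residual norm at most $\|\mathbf w\|_2$. It is therefore within $2\|\mathbf w\|_2$ of $\mathbf x^\star$. With probability $1-o(1)$, this is $O(\sqrt N/p)=o(p^{-1/4})$. Then (14) holds, and the VarPro estimator has error at most $\delta$. ∎

## 5. Conclusion

For Gaussian PSFs, efficient unmixing is possible down to a separation of order $1/\sqrt{\log(1/\varepsilon)}$, and not below it unless $\mathrm{NP}=\mathrm{RP}$. Above this limit, (11) recovers locations, amplitudes and widths without knowledge of the support. Below it, shared widths can keep the problem well posed and the VarPro estimator accurate, yet no efficient initialization succeeds on all such instances.

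The hardness is worst-case over supports, the constants $c$ and $C$ do not match, and the running time is quasi-polynomial in $1/\varepsilon$. A running time polynomial in $1/\varepsilon$, and the corresponding limit for Voigt profiles, are left open.
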